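# Minimax Estimation with Nonignorable Non-Probability Survey Samples without Models or Instruments

Claude

*Autonomous unpublished manuscript*

> Corrections for nonignorable participation usually rely on parametric models or on an instrument, and treat one response variable at a time. We determine what can be achieved with neither. A non-probability sample reports $m$ variables with values in $[0,1]$, such as the successive waves of a volunteer panel. Each population mean must be estimated with reference information on the other variables only, and participation may depend on all the variables in any way. For every $m$ and every distribution of the true weights with finite variance, we find the minimax average absolute error exactly, up to ordinary sampling error. It is half the uncovered fraction of the population plus a term asymptotic to $\rho/(2\sqrt m)$, where $\rho$ is the largest covariance that the true weights can have with a standard normal variable. When all participation probabilities are positive, one sequential estimator attains this constant for all mechanisms at once. In contrast, the usual estimators that assume ignorability can have bias above $1/8$ for every variable.
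>
> KEY WORDS Adaptive estimation, average absolute error, minimax risk, nonignorable participation mechanism, reference probability sample, volunteer panel.

## 1 Introduction

Probability sampling is trusted because its error can be bounded without a model for the population. Volunteer panels and other non-probability samples are cheaper and faster, but they offer no such guarantee. Even a slight association between participation and the response produces an error that a larger sample does not remove (Meng, 2018).

The standard remedy borrows auxiliary information from a reference probability sample and assumes that participation is ignorable given the shared variables. Regression prediction, inverse probability weighting (IPW) and doubly robust estimation are then available (Chen et al., 2020). See Wu (2022) for a review.

For nonignorable participation, Kim and Morikawa (2023) and Liu et al. (2024) combined a logistic participation model with a parametric outcome model. Identification comes from the functional forms or from an instrument, a variable related to the response but excluded from the participation mechanism (Wang et al., 2014). Lee et al. (2026) took a semiparametric approach, and Bücker (2026) studied weak instruments. Without such assumptions one has sensitivity bounds (Tan, 2006; Aronow and Lee, 2013), which do not shrink with the sample sizes. Liu et al. (2024) observed that their augmented estimator is not doubly robust, and raised the problem of nonparametric participation mechanisms.

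Their application suggests a different route. The ESPACOV survey contains self-assessments of mood, health and social status. One was used as the response, one as the instrument and one as a covariate, although any of them might affect participation. Whatever the mechanism is, all the variables share it. We ask how much this fact alone is worth. We measure accuracy by the absolute error averaged over variables, the criterion used in empirical audits of opt-in surveys (Yeager et al., 2011).

Our contributions are (1) a lower bound that holds even when the auxiliary variables are known for the whole population; (2) an explicit estimator that attains this bound, up to sampling error, for every $m$ and every given limit on the dispersion of the true weights; and (3) an estimator that needs no such limit and is asymptotically minimax, with the exact constant, for all mechanisms with positive participation probabilities. No instrument, participation model or outcome model is used.

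Several earlier ideas are related. Altonji et al. (2005) viewed observed covariates as a random subset of a larger collection. D'Amour et al. (2021) showed that overlap limits the total imbalance across many covariates. Closest in spirit is Chen (2023), who analyzed synthetic control as online regression and averaged the error over treatment times. His regret bound grows linearly with the number of weighted units, so here it would require more variables than participants.

Our estimators use tools from online learning. The first uses the potential method of Cover (1965) and Cesa-Bianchi, Freund, et al. (1996); see also Freund (2021). The second uses the least mean squares filter (Cesa-Bianchi, Long and Warmuth, 1996; Hassibi et al., 1996) and betting potentials (Chaudhuri et al., 2009; Orabona and Pál, 2016). An upper bound of order $m^{-1/2}$ can already be derived from this literature, for example from Kivinen and Warmuth (1997). To our knowledge, the exact minimax value and its simultaneous attainment over all mechanisms are new.

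Section 2 gives the procedures and main results. Section 3 works out three examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Inferential Procedures

We first describe the data and the error criterion. We then give the lower bound, an estimator that attains it, and an adaptive estimator.

### 2.1 Problem setup

Each unit $i$ of the population $\mathcal U=\{1,\dots,N\}$ has values $y_i=(y_{i1},\dots,y_{im})^\top\in[0,1]^m$ and an unobserved participation probability $\pi_i\in[0,1]$. Given the population, the indicators $R_i$ of membership in the non-probability sample $\mathcal S_A$ are independent Bernoulli$(\pi_i)$ variables. The relation between $\pi_i$ and $y_i$ is unrestricted. Let $n_A=|\mathcal S_A|$, $\mu_j=N^{-1}\sum_i y_{ij}$ and $a_{ij}=y_{ij}-1/2$.

When variable $j$ is the response, the other $m-1$ variables form the auxiliary vector $x_i$. The data for estimating $\mu_j$ are those of Liu et al. (2024):
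$$
\{(x_i,y_{ij}),\,i\in\mathcal S_A\}\cup\{(x_i,d_i^B),\,i\in\mathcal S_B\}.\tag{1}
$$
The reference sample $\mathcal S_B$ has survey weights $d_i^B$, and its design does not depend on the $(\pi_i,y_i,R_i)$. Let $\tilde\mu_l$ be the estimate of $\mu_l$ that it gives when variable $l$ is measured. We assume that $\mathbb E(\tilde\mu_l-\mu_l)^2\le\Delta_B^2$ for every population. Simple random sampling of $n_B$ units allows $\Delta_B=1/(2\sqrt{n_B})$.

Note that $\tilde\mu_j$ is never available for estimating $\mu_j$. We call an estimator *sequential* if $\hat\mu_j$ uses only $\{(y_{i1},\dots,y_{ij}),\,i\in\mathcal S_A\}$ and $\tilde\mu_1,\dots,\tilde\mu_{j-1}$.

For a probability vector $\nu=(\nu_1,\dots,\nu_m)^\top$, the average absolute error is
$$
\mathrm{AAE}_\nu=\sum_{j=1}^m\nu_j\,\mathbb E|\hat\mu_j-\mu_j| .
$$
We write $\mathrm{AAE}$ when $\nu_j=1/m$. This criterion covers three situations.

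(i) *A volunteer panel.* The same participants answer a new question at each wave. The reference figure $\tilde\mu_j$ is released after the panel estimate is due and before the next wave. Then $\mathrm{AAE}$ is the error of the panel over time. No stationarity or exchangeability is assumed, and the reference sample may change between waves.

(ii) *A single questionnaire.* From a list of at least $m$ questions, $m-1$ are chosen at random and placed on the reference survey. To estimate the mean of any other question, put it and these benchmarks in random order, and use the sequential estimate at its position. The ordered list and the position are independent and uniform. Hence our upper bounds on $\mathrm{AAE}$ hold, by design, for the expected error averaged over the remaining questions.

(iii) *One specified response.* This is the case where $\nu$ is a point mass.

### 2.2 Limits to identifiability

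For minimax statements, let the $(\pi_i,y_i)$ be independent draws from a superpopulation. Put $\bar\pi=\mathbb E\pi_i>0$ and $n=N\bar\pi$. Let $W$ have the distribution of the true weight $\bar\pi/\pi_i$ among participants. Then $\mathbb EW=1-p_0$, where $p_0=\mathrm{pr}(\pi_i=0)$ is the uncovered fraction of the population.

Fix a random variable $W_0\ge\bar\pi$ with $\mathbb EW_0=1-p_0$ and $\mathbb EW_0^2<\infty$. Let $\mathcal P(W_0)$ consist of all superpopulations with the given $\bar\pi$ such that
$$
\mathbb Ef(W)\le\mathbb Ef(W_0)\quad\text{for every convex function } f .
$$
This class limits how unequal the participation probabilities are. It says nothing about which units receive the large ones.

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs and let $S_\nu=\sum_j\nu_j\varepsilon_j$. With $F^{-1}$ denoting a quantile function, define
$$
\rho_\nu(W_0)=\int_0^1F_{W_0}^{-1}(u)\,F_{S_\nu}^{-1}(u)\,du .\tag{2}
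$$
This is the largest covariance between variables distributed as $W_0$ and $S_\nu$.

**Theorem 2.1.** *For all $N$, $m$ and $\nu$, and all estimators, possibly randomized,*
$$
\sup_{\mathcal P(W_0)}\mathrm{AAE}_\nu\ \ge\ \frac{p_0+\rho_\nu(W_0)}2 .
$$
*The bound remains true if $\hat\mu_j$ may use the census data $\{(R_i,x_i,R_iy_{ij}),\,i\in\mathcal U\}$ in place of (1).*

For a point mass $\nu$, the bound does not depend on $m$, and it is positive unless $W_0=1$. Without further assumptions, no number of auxiliary variables protects one specified response. Some averaging over responses is therefore necessary.

### 2.3 Minimax estimation of the population means

Discard the variables with $\nu_j=0$. Let $\psi$ be a continuous piecewise linear function on $[-1,1]$ whose slope between consecutive support points $z<z'$ of $S_\nu$ is $F_{W_0}^{-1}\{\mathrm{pr}(S_\nu\le z)\}$. This function is convex. Put
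$$
\psi_j(z)=\mathbb E\,\psi\Big(z+\sum_{l>j}\nu_l\varepsilon_l\Big).
$$
Give each participant the initial score $T_{i0}=0$, and for $j=1,\dots,m$ compute
$$
\hat\mu_j=\frac12+\frac1{4n\nu_j}\sum_{i\in\mathcal S_A}\big\{\psi_j(T_{i,j-1}+2\nu_ja_{ij})-\psi_j(T_{i,j-1}-2\nu_ja_{ij})\big\}.\tag{3}
$$
Once $\tilde\mu_j$ is available, update the scores by
$$
s_j=\mathrm{sign}(\tilde\mu_j-\hat\mu_j),\qquad T_{ij}=T_{i,j-1}+2\nu_js_ja_{ij},
$$
with $\mathrm{sign}(0)=1$. For binary variables, (3) is an IPW estimator of the centered mean, with weights that increase with the score. Participants gain weight when their answers would have reduced the earlier errors.

**Theorem 2.2.** *Let $\Delta_A=\{\mathbb EW_0^2/(4n)\}^{1/2}$. For all $N$, $m$ and $\nu$, the sequential estimator (3) satisfies*
$$
\sup_{\mathcal P(W_0)}\mathrm{AAE}_\nu\ \le\ \frac{p_0+\rho_\nu(W_0)}2+\Delta_A+2\Delta_B .
$$

Here $\Delta_A$ is the usual bound on the standard error of IPW with known probabilities. Neither sampling term depends on $m$. Theorems 2.1 and 2.2 thus give the exact price of an unknown nonignorable mechanism. They also show that, apart from sampling error, earlier reference means are worth as much in the worst case as a linked census of all the auxiliary variables.

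By the Cauchy–Schwarz inequality, $\rho_\nu(W_0)\le\mathrm{sd}(W_0)(\sum_j\nu_j^2)^{1/2}$. Hence only undercoverage and sampling error remain when $\max_j\nu_j\to0$.

### 2.4 Adaptive estimation and asymptotic properties

From now on $\nu_j=1/m$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $I(p)=\phi\{\Phi^{-1}(p)\}$, a concave function with $I(0)=I(1)=0$ and $I(p)=I(1-p)$. Define
$$
\rho(W)=\int_0^1F_W^{-1}(u)\,\Phi^{-1}(u)\,du=\int_{-\infty}^{\infty}I\{\mathrm{pr}(W>t)\}\,dt .\tag{4}
$$
The two integrals agree because $\int_{1-p}^1\Phi^{-1}(u)\,du=I(p)$. For lognormal weights with mean one, $\rho(W)$ is the standard deviation of $\log W$.

Estimator (3) needs $W_0$, and different choices of $W_0$ call for different functions $\psi$. The next theorem shows that this knowledge is asymptotically unnecessary.

Let $q_i>0$, $i\in\mathcal S_A$, be any starting weights with sum one. For another weighting $\omega$, let $\rho(\omega/q)$ denote (4) for the variable that equals $\omega_i/q_i$ with probability $q_i$. Write $\|z\|_m=(m^{-1}\sum_jz_j^2)^{1/2}$.

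The estimator is defined in (A.7). It first removes the part of the error that is linearly predictable from earlier variables. It then adds a correction that keeps the distribution of the participants' scores dominated by a normal distribution, at all quantiles together. The size of the correction is learned from the data, using one auxiliary uniform variable $U$.

**Theorem 2.3.** *There is an absolute constant $C$ such that, with $\delta_m=C\{\log(m+1)\}^{-1/2}$, the sequential estimator (A.7) has the following properties.*

*(a) For every nonempty sample, all values $\tilde\mu=(\tilde\mu_1,\dots,\tilde\mu_m)^\top$, and all real weights $\omega_i$ with sum one,*
$$
\frac1m\sum_{j=1}^m\mathbb E_U|\hat\mu_j-\tilde\mu_j|\le(1+\delta_m)\left\{\frac{\rho(\omega/q)}{2\sqrt m}+\Big\|\tilde\mu-\sum_{i\in\mathcal S_A}\omega_iy_i\Big\|_m\right\}.
$$

*(b) Take $q_i=1/n_A$, and set $\hat\mu_j=1/2$ if $\mathcal S_A$ is empty. For every superpopulation with $p_0=0$,*
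$$
\mathrm{AAE}\le(1+\delta_m)\left\{\frac{\rho(W)}{2\sqrt m}+\Big(\frac{\mathbb EW^2}{n}\Big)^{1/2}+2\Delta_B\right\}.
$$
*The same bound holds for every fixed finite population with all $\pi_i>0$, where $n=\sum_i\pi_i$ and $W$ equals $n/(N\pi_i)$ with probability $\pi_i/n$.*

**Corollary 2.4.** *Let $m\to\infty$ with $m/n\to0$ and $m\Delta_B^2\to0$. For every nonconstant $W_0$ with mean one and finite variance,*
$$
\inf_{\hat\mu}\ \sup_{\mathcal P(W_0)}\mathrm{AAE}=\{1+o(1)\}\,\frac{\rho(W_0)}{2\sqrt m}.
$$
*The estimator in Theorem 2.3(b), which does not depend on $W_0$, attains this value for every such $W_0$.*

**Remark 2.5.** Part (a) provides two forms of protection. Let $q$ come from a working participation model fitted on a separate set of background variables. If that model is correct, the choice $\omega=q$ shows that its root-$n$ accuracy is retained for every $m$. If it is wrong, the choice $\omega$ in Appendix A.4 gives error $O(m^{-1/2})$ plus sampling error, provided $n_Aq_i$ is bounded below and $\mathbb EW^2$ is bounded. Consistency therefore needs either a correct working model or many variables.

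**Remark 2.6.** For nonnegative $W$ with mean one, the entropy inequality gives $\rho(W)\le\{2\mathbb E(W\log W)\}^{1/2}$. With uniform $q$, the first term in braces in part (a) is then at most $\{\log n_A/(2m)\}^{1/2}$ for all nonnegative $\omega$. This comparison with the best weighting in hindsight requires neither positive nor independent participation.

## 3 Examples

All figures in this section are calculated from the formulas, with sampling error set aside.

### 3.1 Participation probabilities with bounded ratios

Suppose only that $\Lambda^{-1}\le\pi_i/\bar\pi\le\Lambda$, with $\bar\pi\le\Lambda^{-1}$. This is the class $\mathcal P(W_0)$ in which $W_0=\Lambda$ with probability $1/(\Lambda+1)$ and $W_0=\Lambda^{-1}$ otherwise. Here $\rho(W_0)=(\Lambda-\Lambda^{-1})I\{1/(\Lambda+1)\}$. Table 1 shows that the asymptotic formula is accurate even for small $m$.

**Table 1.** Minimax average absolute error, in percentage points.

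| | $m=1$ | $m=4$ | $m=9$ | $m=16$ | $m=25$ |
|---|---|---|---|---|---|
| $\Lambda=2$, exact | 25.0 | 14.1 | 8.9 | 6.7 | 5.5 |
| $\Lambda=2$, $\rho/(2\sqrt m)$ | 27.3 | 13.6 | 9.1 | 6.8 | 5.5 |
| $\Lambda=3$, exact | 33.3 | 20.8 | 14.4 | 10.6 | 8.4 |
| $\Lambda=3$, $\rho/(2\sqrt m)$ | 42.4 | 21.2 | 14.1 | 10.6 | 8.5 |

A simple random sample of size about $0.64\,m/\rho^2$ has the same absolute error for a proportion near one half. The guaranteed effective size of a large non-probability sample is thus proportional to the number of variables.

### 3.2 The logistic participation model

For $\beta>0$, take
$$
W_0=\bar\pi+(1-\bar\pi)\exp\Big(\beta\sum_j\varepsilon_j\Big)\Big/\cosh^m\beta .
$$
The minimax error is $(1-\bar\pi)\tanh(\beta)/2$. The least favorable populations in Appendix A.1 then satisfy
$$
\mathrm{pr}(R=1\mid y)=\Big\{1+\exp\Big(\alpha+2\beta\sum_j\chi_jy_j\Big)\Big\}^{-1},\qquad\chi_j\in\{-1,1\},
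$$
with an intercept $\alpha$ depending on $\chi$. Among participants, each variable is Bernoulli$(1/2)$ given the others. Both parametric models of Liu et al. (2024) hold for every choice of response. In this class, knowing that both models are correct does not lower the minimax error.

### 3.3 Estimators that assume ignorability

One might suspect that our results hold simply because participation becomes ignorable given many auxiliary variables. The next proposition rules this out.

**Proposition 3.1.** *For every odd $m\ge3$ and every $\bar\pi\le1/2$, there is a superpopulation of binary variables with $W\in\{1/2,3/2\}$ such that, for every $j$, the regression $\mathbb E(y_j\mid x,R=1)$ is linear in $x$ and*
$$
\mathbb Ey_j-\mathbb E\{\mathbb E(y_j\mid x,R=1)\}=\frac18+\frac1{8m}.
$$

The quantity $\mathbb E\{\mathbb E(y_j\mid x,R=1)\}$ is the large-sample target of regression prediction, of IPW with the correct $\mathrm{pr}(R=1\mid x)$, and of their doubly robust combination. By linearity, it is also the target of any weights that depend only on $x$ and are calibrated on $(1,x)$. All these methods miss every mean by more than 12.5 percentage points. Estimator (3) has average error at most $1/(4\sqrt m)$ in the same population.

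## 4 Additional Remarks

Nonignorable participation can be corrected on average over variables without a model or an instrument. The attainable accuracy is given by (2), and only the uncovered part of the population leaves a permanent error.

The results have limits. The guarantee is an average, and Theorem 2.1 shows that it cannot hold for each variable separately. The variables must be measured in the same way in both samples, and the same participants must report all of them. We do not claim that the sampling terms are optimal.

The sequence $\delta_m$ decreases slowly, and our proof gives a very large constant $C$. For moderate $m$, estimator (3) is the one with a useful numerical guarantee. Panels with changing membership, and the exact risk when $m$ is comparable to the sample sizes, remain open.

## Appendix: Proofs

Throughout, $G$ is a standard normal variable, $|\cdot|$ is the Euclidean norm, and $C$ is an absolute constant that may change from line to line.

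### A.1 Proof of Theorem 2.1

Couple $W_0$ with the uniform sign vector $\varepsilon$ so that $W_0$ and $S_\nu$ are nondecreasing functions of a common uniform variable. Call this law $P_A$. Then $\mathbb E_A(W_0S_\nu)=\rho_\nu(W_0)$.

Define a population law for $(\pi,\varepsilon)$ as follows. Put mass $p_0$ on $\pi=0$, $\varepsilon=(1,\dots,1)$. Distribute the remaining mass according to the measure $W_0\,dP_A$, with $\pi=\bar\pi/W_0$. Then $\mathbb E\pi=\bar\pi$, and $(\bar\pi/\pi,\varepsilon)$ has law $P_A$ among participants.

For $\chi\in\{-1,1\}^m$, set $y_j=(1+\chi_j\varepsilon_j)/2$. The resulting superpopulation $P_\chi$ belongs to $\mathcal P(W_0)$. Among participants, $y$ is uniform on $\{0,1\}^m$ for every $\chi$.

Fix $j$, and let $\chi'$ be $\chi$ with its $j$th sign reversed. Replace $y_{ij}$ by $1-y_{ij}$ for every nonparticipant. This maps the law of $\{(R_i,y_i),\,i\in\mathcal U\}$ under $P_\chi$ to its law under $P_{\chi'}$. It leaves the census data for response $j$ unchanged, and it moves $\mu_j$ by $|N^{-1}\sum_i(1-R_i)\varepsilon_{ij}|$. The triangle inequality gives
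$$
\mathbb E_\chi|\hat\mu_j-\mu_j|+\mathbb E_{\chi'}|\hat\mu_j-\mu_j|\ \ge\ \mathbb E\{(1-R)\varepsilon_j\}=p_0+\mathbb E_A(W_0\varepsilon_j),
$$
because $\mathbb E(R\varepsilon_j)=\bar\pi\,\mathbb E_A\varepsilon_j=0$.

Average over $\chi$, multiply by $\nu_j$ and sum over $j$. The average of $\mathrm{AAE}_\nu$ over the laws $P_\chi$ is at least $\{p_0+\rho_\nu(W_0)\}/2$. The data (1) can be generated from the census data by independent randomization, so the bound applies to them as well. ∎

### A.2 Proof of Theorem 2.2

Let $\psi^*(w)=\max_{|z|\le1}\{wz-\psi(z)\}$, which is convex. Under the coupling in A.1, $W_0$ lies between the slopes of $\psi$ on the two sides of $S_\nu$, with one-sided versions at $\pm1$. Thus $W_0S_\nu=\psi(S_\nu)+\psi^*(W_0)$. For every member of $\mathcal P(W_0)$, it follows that
$$
\mathbb E\psi(S_\nu)+\mathbb E\psi^*(W)\le\rho_\nu(W_0).\tag{A.1}
$$

Put $\Psi_j=(2n)^{-1}\sum_{i\in\mathcal S_A}\psi_j(T_{ij})$. Since $\psi_j$ is convex and $|2a_{ij}|\le1$,
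$$
\tfrac12\{\psi_j(z+2\nu_ja_{ij})+\psi_j(z-2\nu_ja_{ij})\}\le\psi_{j-1}(z).
$$
Splitting $\Psi_j$ into its even and odd parts in $s_j$ and using (3), we obtain
$$
\Psi_j\le\Psi_{j-1}+\nu_js_j(\hat\mu_j-1/2).
$$

Let $w_i=\bar\pi/\pi_i$ and $h_j=n^{-1}\sum_{i\in\mathcal S_A}w_ia_{ij}$. By the definition of $\psi^*$,
$$
\sum_j\nu_js_jh_j=\frac1{2n}\sum_{i\in\mathcal S_A}w_iT_{im}\le\Psi_m+\frac1{2n}\sum_{i\in\mathcal S_A}\psi^*(w_i).
$$
Since $|\tilde\mu_j-\hat\mu_j|=s_j(\tilde\mu_j-\hat\mu_j)$, the last two displays give
$$
\sum_j\nu_j|\tilde\mu_j-\hat\mu_j|\le\sum_j\nu_j\big|\tilde\mu_j-\tfrac12-h_j\big|+\frac1{2n}\sum_{i\in\mathcal S_A}\{\psi^*(w_i)+\mathbb E\psi(S_\nu)\}.
$$
By (A.1), the last term has expectation at most $\rho_\nu(W_0)/2$.

Given the population, $h_j$ has mean $N^{-1}\sum_{\pi_i>0}a_{ij}$. The expected absolute difference between this mean and $\mu_j-1/2$ is at most $p_0/2$. The conditional variance of $h_j$ is at most $(4N^2)^{-1}\sum_{\pi_i>0}\pi_i^{-1}$, whose expectation is $\mathbb EW^2/(4n)\le\Delta_A^2$. Hence
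$$
\mathbb E|\tilde\mu_j-1/2-h_j|\le\Delta_B+p_0/2+\Delta_A .
$$
Adding $\mathbb E|\tilde\mu_j-\mu_j|\le\Delta_B$ completes the proof. ∎

### A.3 The adaptive estimator and proof of Theorem 2.3(a)

Fix the sample. For a vector $g$ indexed by $\mathcal S_A$, write $Qg=\sum_iq_ig_i$ and $\|g\|^2=Q(g^2)$. Products and functions of such vectors are taken componentwise, and covariances refer to $Q$. Let $a_j=(a_{ij})_{i\in\mathcal S_A}$ and
$$
b_j=\tilde\mu_j-\sum_iq_iy_{ij}.
$$
The task is to predict $b_j$ from $a_1,\dots,a_j$ and $b_1,\dots,b_{j-1}$.

Define
$$
H(Z)=\max_D\frac{\mathrm{cov}(1_D,Z)}{I(Q1_D)},
$$
where $D$ ranges over the nonempty proper subsets of $\mathcal S_A$, and $H=0$ if $n_A=1$. Taking complements shows that $H$ is a seminorm. Integrating over the level sets of a vector $w$ and using (4) gives
$$
\mathrm{cov}(w,Z)\le\rho(w)H(Z).\tag{A.2}
$$
By concavity, $I(p)\ge\min(p,1-p)/2$. Also $\mathrm{cov}(1_D,a_j)\le p(1-p)$ when $p=Q1_D$. Hence $H(a_j)\le2$.

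**Step 1: filtering.** Put
$$
\eta=m^{-1/4},\qquad\kappa=(1-\eta/8)^{-1},\qquad\sigma=\kappa\sqrt m/2 .
$$
Let $\Gamma$ be the $m\times m$ matrix with entries $Q(a_ja_l)$ for $l<j$ and zero otherwise. Define
$$
\Omega=(\mathrm{Id}+\eta\Gamma)^{-1},\qquad c_j=\sigma^{-1}\sum_{l\le j}\Omega_{jl}a_l .
$$
The matrix $\Omega$ is lower triangular with unit diagonal, and its $j$th row depends only on $a_1,\dots,a_j$.

**Lemma A.1.** *The operator norm of $\Omega$ is at most $\kappa$. With $\lambda^2=4m^{-3/4}$, for all $i$, $j$ and $g$,*
$$
\sum_jc_{ij}^2\le1,\qquad|c_{ij}|\le2m^{-1/8},\qquad\sum_j\{Q(gc_j)\}^2\le\lambda^2\|g\|^2.\tag{A.3}
$$

*Proof.* Let $e=\Omega z$. Since $Q(a_j^2)\le1/4$,
$$
e^\top z=|e|^2+\eta\,e^\top\Gamma e\ \ge\ \frac{|e|^2}\kappa+\frac\eta2\Big\|\sum_je_ja_j\Big\|^2.\tag{A.4}
$$
Thus $|e|\le\kappa|z|$. Taking $z=(a_{i1},\dots,a_{im})^\top$ gives the first inequality in (A.3).

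For this $z$, apply (A.4) to the first $j-1$ coordinates. It gives $(\eta/2)\|\sum_{l<j}e_la_l\|^2\le\kappa|z|^2/4$, so $\|\sum_{l<j}e_la_l\|^2\le m/\eta$. Therefore
$$
|e_j|=\Big|z_j-\eta\,Q\Big(a_j\sum_{l<j}e_la_l\Big)\Big|\le\tfrac12+\tfrac12\sqrt{\eta m}\le\sqrt{\eta m}.
$$
Division by $\sigma$ gives the second inequality.

Finally, take $z_j=Q(ga_j)$. Then $e^\top z\le\|g\|^2/(2\eta)+(\eta/2)\|\sum_je_ja_j\|^2$, and (A.4) yields $|e|^2\le\|g\|^2/\eta$. Division by $\sigma^2$ gives the third inequality. ∎

**Step 2: normal domination at all quantiles.** Let $s_1,s_2,\dots$ be arbitrary signs. A *capital process* is a sequence $K_j=K_0+\sum_{l\le j}s_ld_l$, where $K_0$ depends only on $m$ and the stake $d_l$ is determined by $c_1,\dots,c_l$ and $s_1,\dots,s_{l-1}$. Linear combinations of capital processes are capital processes.

The next lemma is a sequential, worst-case counterpart of the approximate normality of typical projections (Diaconis and Freedman, 1984). Put
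$$
t_0=\max\{2,\ (\tfrac1{32}\log m)^{1/2}\}.
$$

**Lemma A.2.** *There is a capital process with $K_0\le Ce^{-t_0/2}$ such that, for every sequence of at most $m$ vectors satisfying (A.3), all signs and all $j$,*
$$
K_j\ge0\qquad\text{and}\qquad H(Z_j)\le1+14/t_0+K_j,\qquad\text{where } Z_j=\sum_{l\le j}s_lc_l .
$$

*Proof.* Let $L=\exp(t_0^2)$, so that $L^4\le Cm^{1/8}$. Let $\epsilon=9Lm^{-1/8}$, so that $\epsilon\le CL^{-3}$.

We use one elementary fact. If $M_j=\sum_{l\le j}s_lg_l$ is a capital process with $\sum_lg_l^2\le\epsilon^2$, then
$$
\epsilon+\epsilon^{-1}\sum_{l\le j}s_lg_lM_{l-1}=\epsilon+\frac{M_j^2-\sum_{l\le j}g_l^2}{2\epsilon}\ \ge\ |M_j|.\tag{A.5}
$$
The left side is a capital process with initial value $\epsilon$.

*Central quantiles.* Fix $t\ge0$, and for $0\le v\le1$ let
$$
f(z,v)=\mathbb E\{z+(v+L^{-2})^{1/2}G-t\}_+ .
$$
Its derivative in $z$ is $f_z(z,v)=\mathbb E\Phi\{L(z-t+\sqrt v\,G)\}$. Hence $0\le f_z\le1$, $|f_{zzz}|\le L^2$, and
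$$
|f_z(z,v)-f_z(z',v')|\le L|z-z'|+L|v-v'|^{1/2}.
$$
Put $V_j=\sum_{l\le j}c_l^2$, $u_j=f_z(Z_{j-1},1-V_j)$ and $g_j=Q(u_jc_j)$. We have $f(z,v+c^2)=\mathbb Ef(z+cG,v)$. Expand both this expression and $f(z+s_jc,v)$ to second order about $z$. The second-order terms cancel, leaving
$$
f(Z_j,1-V_j)\le f(Z_{j-1},1-V_{j-1})+s_ju_jc_j+L^2|c_j|^3
$$
componentwise. Sum over $j$, apply $Q$, and use $(z-t)_+\le f(z,v)$ and (A.3). With $M_j=\sum_{l\le j}s_lg_l$, this gives
$$
Q(Z_j-t)_+\le\mathbb E(G-t)_++L^{-1}+2L^2m^{-1/8}+M_j .
$$

We next check that $\sum_jg_j^2\le\epsilon^2$. Divide the indices into at most $k=\lceil\sqrt m\rceil$ consecutive blocks of length at most $k$. Let $j'$ be the first index of the block containing $j$. By duality, the third inequality in (A.3) says that $\|\sum_l\xi_lc_l\|\le\lambda|\xi|$ for all $\xi$. Therefore
$$
\|Z_{j-1}-Z_{j'-1}\|\le\lambda\sqrt k,\qquad Q(V_j-V_{j'})\le\lambda^2k,\qquad\|u_j-u_{j'}\|\le2L\lambda\sqrt k .
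$$
Apply (A.3) within each block with $g=u_{j'}$, and use $\sum_j\|c_j\|^2\le1$. Then
$$
\sum_jg_j^2\le2\sum_j\{Q(u_{j'}c_j)\}^2+2\sum_j\|u_j-u_{j'}\|^2\|c_j\|^2\le2k\lambda^2+8L^2k\lambda^2\le\epsilon^2 .
$$

So (A.5) applies to $M_j$. It also applies to $QZ_j$, because $\sum_j(Qc_j)^2\le\lambda^2\le\epsilon^2$. Carry out the construction for both $(c_j)$ and $(-c_j)$, and for each $t\in\{0,1/L,\dots,\lceil Lt_0\rceil/L\}$. There are at most $L^2$ such values of $t$. Add the resulting processes (A.5), the one for $QZ_j$, and a constant $C/L$.

Both $Q(\pm Z_j-t)_+$ and $\mathbb E(G-t)_+$ are 1-Lipschitz in $t$. We therefore obtain a capital process $X_j$ with $X_0\le C/L$ such that
$$
|QZ_j|\le X_j,\qquad Q(\pm Z_j-t)_+\le\mathbb E(G-t)_++X_j\quad(0\le t\le t_0).\tag{A.6}
$$

*Extreme quantiles.* Let $\theta=1-1/t_0$ and
$$
Y_j=Q\,\mathbb E_G\Big[e^{\theta G^2/2}\prod_{l\le j}\{1+s_l\tanh(\sqrt\theta\,Gc_l)\}\Big].
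$$
This is a capital process with $Y_0=\sqrt{t_0}$. For $s=\pm1$ we have $1+s\tanh z=e^{sz}/\cosh z\ge e^{sz-z^2/2}$. Since $V_j\le1$, it follows that
$$
Y_j\ge Q\exp(\theta Z_j^2/2).
$$

*Conclusion.* By taking complements, it suffices to bound $\mathrm{cov}(1_D,Z)/I(p)$ for $Z=\pm Z_j$ and $p=Q1_D\le1/2$. Put $t=\Phi^{-1}(1-p)$, so that $I(p)=\phi(t)=pt+\mathbb E(G-t)_+$. By (A.6),
$$
\frac{\mathrm{cov}(1_D,Z)}{I(p)}\le\frac{Q(1_DZ)}{\phi(t)}+2X_j .
$$

If $t\le t_0$, then $Q(1_DZ)\le pt+Q(Z-t)_+\le\phi(t)+X_j$. Since $1/\phi(t_0)\le3\sqrt L$, the ratio on the right is at most $1+3\sqrt L\,X_j$.

If $t>t_0$, Jensen's inequality gives $\{Q(1_DZ)/p\}^2\le(2/\theta)\log(Y_j/p)$. The normal tail bounds $tp\le\phi(t)\le2tp$ imply $2\log(1/p)\le t^2+4t$. Also $\log Y_j\le t_0+e^{-t_0}Y_j$. Hence
$$
\Big\{\frac{Q(1_DZ)}{\phi(t)}\Big\}^2\le\frac1\theta\Big(1+\frac6{t_0}+\frac{e^{-t_0}Y_j}2\Big)\le1+\frac{14}{t_0}+e^{-t_0}Y_j .
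$$
The right side is at least one, so it also bounds the unsquared ratio.

Thus $K_j=5\sqrt L\,X_j+e^{-t_0}Y_j$ has the required properties, with $K_0\le CL^{-1/2}+e^{-t_0}\sqrt{t_0}\le Ce^{-t_0/2}$. ∎

**Step 3: learning the scale.** For $\xi\in\mathbb R^m$, define
$$
\|\xi\|_*=\max\Big\{H\Big(\sum_l\xi_la_l\Big),\ \frac{|\xi|}2\Big\},\qquad r_j=\max\{\xi^\top b:\ \|\xi\|_*\le1,\ \xi_l=0\text{ for }l>j\}.
$$
Then $0=r_0\le r_1\le\dots\le r_m=:r$, and $r_j$ depends only on the first $j$ variables. Since $H(a_j)\le2$, we have $|b_j|\le2r_j$.

Let $\beta=2e^{t_0/4}$, let $U$ be uniform on $[0,1)$, and form the grid $\{\beta^{U+l}:l\in\mathbb Z\}$. Let $\tau_j$ be the smallest grid point not below $r_{j-1}$, with $\tau_j=0$ if $r_{j-1}=0$. An *epoch* is a maximal run of indices with the same $\tau_j$.

At the start of each epoch, restart the process of Lemma A.2 on the vectors $c_j$ of that epoch. These vectors still satisfy (A.3). With $d_j$ denoting the current stake, define
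$$
\begin{gathered}
\hat b_j=-\sum_{l<j}\Omega_{jl}b_l+\sigma\tau_jd_j,\qquad s_j=\mathrm{sign}(b_j-\hat b_j),\\
\hat\mu_j=\sum_iq_iy_{ij}+\max\{-2\tau_j,\ \min(\hat b_j,2\tau_j)\}.
\end{gathered}\tag{A.7}
$$
This estimator is sequential. If $r=0$, it reproduces every $\tilde\mu_j$, so assume $r>0$.

Call $j$ *regular* if $r_j\le\tau_j$. For such $j$, the truncation in (A.7) cannot increase the error, so $|\hat\mu_j-\tilde\mu_j|\le|b_j-\hat b_j|$. An irregular index is the last one of its epoch.

Consider an epoch with scale $\tau$. Its regular indices form an initial segment $\mathcal E$, which we may assume is nonempty. Let $J$ be the last index of $\mathcal E$, and let $K$ be the capital at $J$. Put $\xi_l=\sum_{j\in\mathcal E}s_j\Omega_{jl}$. Then
$$
\xi_l=0\ \text{ for } l>J,\qquad|\xi|/2\le\sigma,\qquad\sum_l\xi_la_l=\sigma\sum_{j\in\mathcal E}s_jc_j .
$$
Lemma A.2 gives $\|\xi\|_*\le\sigma(1+14/t_0+K)$. Since $K\ge0$ and $r_J\le\min(r,\tau)$,
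$$
\sum_{j\in\mathcal E}|b_j-\hat b_j|=\xi^\top b-\sigma\tau(K-K_0)\le\sigma(1+14/t_0)\min(r,\tau)+\sigma\tau K_0 .
$$

Let $\tau^*$ be the smallest grid point not below $r$. It has the distribution of $r\beta^U$, so $\mathbb E_U\tau^*\le r\beta/\log\beta$. The positive scales of the epochs are distinct grid points not exceeding $\tau^*$. Summing over epochs gives
$$
\sum\min(r,\tau)\le r+2\tau^*/\beta,\qquad\sum\tau\le2\beta r .
$$

At an irregular index, the error is at most $|b_j|+2\tau_j\le4r_j$. The values $r_j$ at irregular indices lie in different cells of the grid, so their sum is at most $r+r(1+\beta^{-1}+\cdots)\le3r$. Collecting terms,
$$
\sum_j\mathbb E_U|\hat\mu_j-\tilde\mu_j|\le r\Big\{\sigma\Big(1+\frac{14}{t_0}\Big)\Big(1+\frac2{\log\beta}\Big)+2\sigma\beta K_0+12\Big\}\le\Big(1+\frac C{t_0}\Big)\frac{r\sqrt m}2 .
$$

Finally, let $w=\omega/q$ and $\zeta=\tilde\mu-\sum_i\omega_iy_i$. Then $b_j=\mathrm{cov}(w,a_j)+\zeta_j$, and (A.2) gives $r\le\rho(w)+2|\zeta|$. Dividing by $m$ proves part (a). ∎

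### A.4 Proofs of Theorem 2.3(b) and Corollary 2.4

The following argument applies both to a superpopulation and to a fixed population. Let $\hat N=\sum_{i\in\mathcal S_A}\pi_i^{-1}$, and use part (a) with
$$
\omega_i=\frac1{N\pi_i}+\frac{1-\hat N/N}{n_A}.
$$
With $h_j=N^{-1}\sum_{i\in\mathcal S_A}a_{ij}/\pi_i$, we have
$$
\Big|\sum_i\omega_iy_{ij}-\mu_j\Big|\le|h_j-(\mu_j-1/2)|+\tfrac12|1-\hat N/N| .
$$
As in A.2, each term on the right has mean square at most $\mathbb EW^2/(4n)$. When $\mathcal S_A$ is empty, the second term equals $1/2$ and bounds the error of $\hat\mu_j=1/2$.

Let $n_A(t)$ count the participants with $1/\pi_i>t$. Since $\rho$ is unchanged by adding a constant,
$$
\rho(\omega/q)=\frac1N\int_0^\infty n_A\,I\{n_A(t)/n_A\}\,dt .
$$
The function $(u,v)\mapsto vI(u/v)$, with value zero at the origin, is concave on $0\le u\le v$. Moreover, $\mathbb En_A=n$ and $\mathbb En_A(t)=n\,\mathrm{pr}(W>nt/N)$. Jensen's inequality gives $\mathbb E\rho(\omega/q)\le\rho(W)$. Two applications of $\mathbb E\|\tilde\mu-\mu\|_m\le\Delta_B$ finish part (b).

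For the corollary, $\sqrt m\,S_\nu$ converges in distribution to $G$ and has unit variance. Its quantile function therefore converges to $\Phi^{-1}$ in $L^2(0,1)$, and $\sqrt m\,\rho_\nu(W_0)\to\rho(W_0)>0$. Theorem 2.1 gives the lower bound.

On $\mathcal P(W_0)$ we have $\mathbb EW^2\le\mathbb EW_0^2$. We also have $\int_u^1F_W^{-1}\le\int_u^1F_{W_0}^{-1}$ for all $u$, with equality at $u=0$. Since $\Phi^{-1}$ is increasing, $\rho(W)\le\rho(W_0)$. Part (b) gives the matching upper bound. ∎

### A.5 Proof of Proposition 3.1

Write $m=2l+1$. Let the total $T=\sum_jy_j$ equal $l+1$ with probability $3/4$ and $l$ with probability $1/4$. Given $T$, let $y$ be uniform on the binary vectors with that total. Set $\pi=2\bar\pi/3$ when $T=l+1$ and $\pi=2\bar\pi$ when $T=l$. The two totals are equally likely among participants, and $W\in\{3/2,1/2\}$.

Fix $j$, and let $T_x=T-y_j$ be the total of the auxiliary variables. If $T_x=l-1$ then $y_j=1$, and if $T_x=l+1$ then $y_j=0$. If $T_x=l$, both values of $y_j$ are equally likely among participants, because $\binom ml=\binom m{l+1}$. Hence
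$$
\mathbb E(y_j\mid x,R=1)=(l+1-T_x)/2 .
$$
In the population, $\mathbb Ey_j=1/2+1/(4m)$ and $\mathbb ET_x=l+3/4-\mathbb Ey_j$. The population mean of the regression is therefore $1/8+\mathbb Ey_j/2$. Its difference from $\mathbb Ey_j$ is $1/8+1/(8m)$. ∎
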